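# Subspace Estimation from Heteroscedastic Signals: A Sharp Finite-Sample Bound and Its Adaptive Attainment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ signals that lie in a $k$-dimensional subspace of $\mathbb C^p$, have unknown deterministic powers $\tau_i$ (textures), and are observed in white Gaussian noise. The known intrinsic Cramér-Rao bound on the subspace error is $k(p-k)/(nc_\tau)$. It assumes unbiasedness and omits curvature terms. We show that the optimal error is instead $(1+o(1))\,k(p-k)/J_\tau$, where $J_\tau\le nc_\tau$ is an explicit one-dimensional integral. The two expressions can differ by a power of $n$. Our lower bound holds for every estimator, sample size, dimension, rank and texture vector, with no term neglected. An estimator that does not know the textures attains it, constant included, as soon as $J_\tau$ exceeds $p+k\max_i\tau_i$ by a polylogarithmic factor. Neither term of this threshold can be removed.**

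***Index Terms*—Probabilistic PCA, compound Gaussian signals, Grassmann manifold, minimax risk, incidental parameters**

## I. Introduction

Low-rank signals whose power fluctuates from sample to sample are a common model for radar clutter and hyperspectral pixels. Besson [2] derived Euclidean performance bounds for this model. Using the framework of Smith [3], Collas *et al.* [1, Prop. 4] obtained the intrinsic Cramér-Rao lower bound (iCRLB)

$$\mathbb E\,d^2(\hat U,U)\ge\frac{k(p-k)}{nc_\tau},\qquad c_\tau=\frac1n\sum_{i=1}^n\frac{\tau_i^2}{1+\tau_i},\tag{1}$$

where $d$ is the geodesic distance on the Grassmann manifold. Their derivation concerns unbiased estimators and drops the curvature terms. Attainment is examined by simulation.

Each sample carries its own nuisance parameter, so this is a Neyman–Scott problem. For such problems, it is classical that the relevant information is that of an associated mixture model; see Bickel and Klaassen [4], Strasser [5] and, for errors-in-variables models, Bickel and Ritov [6]. Our quantity $J_\tau$ comes from this principle. These results are asymptotic, with a parameter of fixed dimension. Finite-sample lower bounds for principal subspaces are due to Cai, Ma and Wu [7] and to Wahl [8], for identically distributed Gaussian samples. Zhong, Su and Fan [9] study empirical Bayes PCA with fixed rank, fixed priors and $p$ proportional to $n$.

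These works leave two questions open. What is the optimal error when $p$, $k$ and the textures vary freely with $n$? How much information is needed to attain it without knowing the textures? Our contributions are the following.

i) *Lower bound.* We prove a finite-sample inequality for all estimators, with leading term $k(p-k)/J_\tau$.

ii) *Attainment.* We construct an adaptive estimator whose mean squared error matches this term. The rank may be proportional to $p$, the dimension may exceed $n$, and the information per sample may tend to zero.

iii) *Consequences.* We show that (1) can miss the rate of convergence, and we quantify when it is a good approximation.

Section II defines the risk and $J_\tau$. Section III gives the lower bound. Section IV builds the estimator and states the main theorem, which Section V discusses. The proofs are in the Appendix.

## II. Model and information

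### A. Signal model and risk

Let $1\le k<p$ and $q=p-k$. As in [1], the observations are

$$x_i=\xi_i+\nu_i,\qquad \xi_i=\sqrt{\tau_i}\,Ug_i,\qquad i=1,\dots,n,\tag{2}$$

where $U^HU=I_k$, $\tau_i\ge0$, and the $g_i\sim\mathcal{CN}(0,I_k)$ and $\nu_i\sim\mathcal{CN}(0,I_p)$ are independent. Write $P=UU^H$. Let $\bar\tau$ and $\tau_{\max}$ be the mean and the largest texture. If $\Theta$ is the diagonal matrix of principal angles between two subspaces, then $d^2=\|\Theta\|_F^2$.

We study

$$\mathcal R(\tau)=\inf_{\hat U}\ \sup_{U,\sigma}\ \mathbb E_{U,\tau\circ\sigma}\,d^2(\hat U,U),$$

where $\sigma$ ranges over permutations. The estimators may be biased or randomized, and they may know the textures up to order. An estimator that is permutation invariant and unitarily equivariant has the same risk at all $(U,\sigma)$, so $\mathcal R(\tau)$ bounds its risk at every parameter value.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The operator norm is $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^HB$. The letter $L$ denotes any number such that

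$$L\ge10\log\big(np(2+\tau_{\max})\big).\tag{3}$$

### B. Information with unknown textures

Put $a_i=\tau_i/(1+\tau_i)$ and $S_i=\|U^Hx_i\|^2$. Then $S_i/(1+\tau_i)$ has the Gamma$(k,1)$ law, so $S_i$ has density

$$f_i(s)=\frac{s^{k-1}e^{-s/(1+\tau_i)}}{(k-1)!\,(1+\tau_i)^k}.$$

The information in (1) equals $nc_\tau=k^{-1}\sum_i\mathbb E[S_ia_i^2]$. We replace the unobserved weight $a_i$ by its best prediction from $S_i$.

**Definition 1** (Mixture information). Let $w=\sum_ia_if_i/\sum_if_i$, and set

$$J_\tau=\frac1k\sum_i\mathbb E[S_iw(S_i)^2]=\frac1k\int_0^\infty s\,\frac{(\sum_ia_if_i(s))^2}{\sum_if_i(s)}\,ds,\qquad J^0_\tau=\frac{n\bar\tau^2}{1+\bar\tau}.$$

**Proposition 1** (Properties of $J_\tau$). *The function $w$ is nondecreasing with values in $[0,1]$. It attains the maximum in*

$$J_\tau=\max_v\frac1k\sum_i\mathbb E\big[S_i\big(2a_iv(S_i)-v(S_i)^2\big)\big].\tag{4}$$

*Moreover,*

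$$J_\tau^0\le J_\tau\le nc_\tau\le J_\tau+\frac1k\sum_i\frac1{1+\tau_i},\tag{5}$$

*and $J_\tau=nc_\tau$ if and only if all textures are equal.*

*Proof.* See Appendix B. □

## III. Finite-sample lower bound

**Proposition 2** (Lower bound). *For all $n,p,k$ and $\tau$,*

$$\mathcal R(\tau)\ge\frac{k(p-k)}{\min\{nc_\tau,\ J_\tau+CL^3\}+2p}.\tag{6}$$

*Proof.* See Appendix C. □

The term $2p$ pays for both bias and curvature. It comes from an integration by parts under the Haar prior, a variant of Wahl's equivariant van Trees inequality [8]. The term $CL^3$ bounds the value of knowing the unordered textures exactly. For this step we adapt the analysis of permutation mixtures of Han and Niles-Weed [10] and the noisy interpolation argument of [11], [12].

## IV. Subspace estimation

The estimator first locates the subspace roughly and then makes one correction. Both steps use Gaussian noise splitting, also called data fission [13]. Given $\eta>0$, draw independent $N_i\sim\mathcal{CN}(0,I)$ and set

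$$x_i^+=\frac{x_i+\sqrt\eta\,N_i}{\sqrt{1+\eta}},\qquad x_i^-=\frac{x_i-N_i/\sqrt\eta}{\sqrt{1+\eta}}.\tag{7}$$

The $x_i^+$ follow model (2) with textures $\tau_i/(1+\eta)$ and signals $\xi_i^+=\xi_i/\sqrt{1+\eta}$. A covariance computation shows that $x_i^-=\xi_i^++e_i$, where $e_i\sim\mathcal{CN}(0,I/\eta)$ is independent of $(\xi_i,x_i^+)$. We write $X^\pm$ for the matrices with columns $x_i^\pm$.

### A. Coarse estimation

> **Algorithm 1: Coarse step**
>
> 1. Append $p$ independent $\mathcal{CN}(0,1)$ coordinates to each sample. Multiply all samples by one Haar unitary matrix $O$ of size $2p$.
> 2. Apply (7) with $\eta=c_0/L$, where $c_0$ is a small absolute constant.
> 3. Let $\mathcal C$ be the set of matrices with columns $v(\|\Pi x_i^+\|^2)\,\Pi x_i^+$, where $\Pi$ is a rank-$k$ orthogonal projector and $v\ge0$ is nondecreasing. Among the $A\in\mathcal C$ with $\|A\|_F=1$, choose $\hat A$ maximizing $\langle X^-,A\rangle$ to within $1$. Let $\hat\Pi$ be its projector.
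> 4. Return the upper left $p\times p$ block $W$ of $O^H\hat\Pi O$.
>
> *PCA variant:* replace steps 2–3 by taking for $\hat\Pi$ the top-$k$ eigenprojector of the sample covariance matrix.

**Proposition 3** (Coarse step). *If $J_\tau\ge CL^4(p+k\tau_{\max})$, then $0\preceq W\preceq I$ and*

$$\mathbb EW=\alpha P+\beta(I-P)\quad\text{with }\alpha-\beta\ge1/2.$$

*The same holds for the PCA variant if $J^0_\tau\ge CL^4(p+k\tau_{\max})$.*

*Proof.* See Appendix D. □

Averaging independent outputs therefore gives a pilot estimate that is accurate in every principal angle. This use of symmetry comes from distributed PCA [14].

### B. Efficient correction

In coordinates adapted to a pilot $V$, model (2) is a linear regression with errors in the variables. We solve it by instrumental variables, with monotone weights chosen by a convex program. The texture distribution is never estimated.

> **Algorithm 2: Correction** (pilot $V$ with $V^HV=I_k$, accuracy $\delta$)
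>
> 1. Apply (7) with $\eta=\delta/L$. Set $y_i^\pm=V^Hx_i^\pm$ and $z_i=V_\perp^Hx_i/\sqrt{1+\eta}$.
> 2. For $v\in[0,\infty)^n$, set $G(v)=\sum_iv_i\,y_i^-(y_i^+)^H$ and $Q(v)=\sum_iv_i^2\|y_i^+\|^2$.
> 3. Let $\hat v$ minimize $Q(v)$ subject to $G(v)+G(v)^H\succeq2I_k$ and to $v_i\le v_j$ whenever $\|y_i^+\|\le\|y_j^+\|$. If this is infeasible, return $V$.
> 4. Return the span of $V+V_\perp\hat B$, where $\hat B=\sum_i\hat v_i\,z_i(y_i^+)^H\,G(\hat v)^{-1}$.

**Proposition 4** (Correction). *Let $0<\delta\le c$ and $J_\tau\ge\delta^{-3}L^3(p+k\tau_{\max})$. If $V$ is deterministic and $\|\sin\Theta(V,U)\|^2\le\delta^2/L^3$, then Algorithm 2 satisfies*

$$\mathbb E\,d^2(\hat U,U)\le(1+C\delta)\,kq/J_\tau.$$

*Proof.* See Appendix E. □

### C. Main result

> **Algorithm 3: Adaptive estimator** (inputs $k,\delta,L$)
>
> 1. Let $K=\lceil C_1\delta^{-2}L^4\rceil$, where $C_1$ is a large absolute constant. Independently assign each sample to block $m\in\{1,\dots,K\}$ with probability $\delta/K$ each, and to block $0$ otherwise.
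> 2. Run Algorithm 1 on blocks $1,\dots,K$, with output $0$ for an empty block. Let $V$ span the top-$k$ eigenspace of the average output.
> 3. Run Algorithm 2 on block $0$ with pilot $V$.

**Theorem 1** (Sharp risk). *There are absolute constants $c,C$ such that, if $0<\delta\le c$ and*

$$J_\tau\ge C\delta^{-3}L^8\,(p+k\tau_{\max}),\tag{8}$$

*then the output $\hat U$ of Algorithm 3 satisfies*

$$(1-\delta)\frac{k(p-k)}{J_\tau}\le\mathcal R(\tau)\le\sup_{U,\sigma}\mathbb E_{U,\tau\circ\sigma}\,d^2(\hat U,U)\le(1+C\delta)\frac{k(p-k)}{J_\tau}.\tag{9}$$

*If $J^0_\tau$ also satisfies (8), the PCA variant may be used. The estimator then requires only eigendecompositions and one semidefinite program.*

*Proof.* See Appendix F. □

## V. Consequences

### A. Comparison with the iCRLB

Suppose $\tau_{\max}\le(np)^A$ for a fixed $A$. Take $L$ proportional to $\log(np)$ and $\delta=L^{-1/3}$. One estimator then has risk $(1+o(1))\mathcal R(\tau)$ as $n\to\infty$, uniformly over all such textures with $J_\tau\ge CL^9(p+k\tau_{\max})$. In this range, (1) is asymptotically attainable in the minimax sense if and only if $J_\tau/(nc_\tau)\to1$.

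By (5), this ratio is at least $0.9$ when $k=20$ and $\bar\tau\ge1$. This is consistent with the near efficiency seen in the simulations of [1].

The ratio can also vanish polynomially. Let $k=1$, let a fraction $\alpha\le1/2$ of the textures equal a fixed $t>1$, and let the others be zero. Up to factors depending on $t$,

$$J_\tau\asymp n\int_0^\infty s\min\big\{\alpha e^{-s/(1+t)},\ \alpha^2e^{s(t-1)/(t+1)}\big\}\,ds\asymp n\alpha^{1+1/t}\log\frac1\alpha,$$

because the two exponentials cross at $s=(1+1/t)\log(1/\alpha)$. For $t=2$, $\alpha\asymp n^{-1/2}$ and $p\le n^{1/5}$, Theorem 1 gives $\mathcal R(\tau)\asymp p/(n^{1/4}\log n)$, whereas (1) is of order $p/n^{1/2}$. Here $J^0_\tau$ stays bounded, so the proof needs the general version of Algorithm 1.

### B. Both terms of the threshold are needed

Since $d^2\le\frac{\pi^2}4\min(k,q)\le\pi^2kq/(2p)$, the formula $kq/J_\tau$ cannot describe the risk when $J_\tau/p\to0$.

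For the second term, let $k$ be even, $p=2k$ and $n=k/2$, and let all textures equal $t\to\infty$. Then $J_\tau\sim k\tau_{\max}/2$ and $kq/J_\tau\to0$. Draw $U$ uniformly and reveal the noiseless signals. The posterior mean of $P$ has $k/2$ eigenvalues equal to $1$, and the others equal $1/3$. Since $d^2\ge k-\operatorname{tr}(P\hat U\hat U^H)$, we get $\mathcal R(\tau)\ge k/3$.

## VI. Conclusion

For heteroscedastic signals in white noise, the optimal subspace error is $k(p-k)/J_\tau$ to first order. This holds uniformly in the dimension, the rank and the textures under (8), and the error is attained adaptively. The power of $L$ in (8) has not been optimized. When $J_\tau$ satisfies (8) but $J^0_\tau$ does not, our coarse step is an exhaustive search, and we do not know a polynomial-time substitute.

## Appendix

We write $J=J_\tau$. Condition (3) is inherited by subsamples, and it gives $n(1+\tau_{\max})e^{-L/2}\le1$.

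### A. Tools

We use the following published facts.

**(F1)** [15, Ch. 2–3]. If $\mathcal E_1,\dots,\mathcal E_k$ are independent unit exponentials and $|\kappa_l|\le1$, then $|\sum_l\kappa_l(\mathcal E_l-1)|\le C(\sqrt{kt}+t)$ with probability at least $1-2e^{-t}$. For $\Gamma=\sum_l\mathcal E_l$, the sub-Gaussian norm satisfies $\|\sqrt\Gamma-\sqrt k\|_{\psi_2}\le C$. A centered Gaussian vector $g$ satisfies $\|g\|^2\le CL\,\mathbb E\|g\|^2$ with probability at least $1-e^{-L}$.

**(F2)** Matrix Bernstein inequality [16]. Let $Z_i$ be independent square matrices of size at most $e^L$. Suppose that $\|Z_i\|\le b$ and that $\sum_i\mathbb EZ_iZ_i^H$ and $\sum_i\mathbb EZ_i^HZ_i$ have norm at most $s$. Then $\|\sum_i(Z_i-\mathbb EZ_i)\|\le C(\sqrt{sL}+bL)$ with probability at least $1-e^{-L}$.

**(F3)** Davis–Kahan theorem [17]. If $A=\alpha P+\beta(I-P)$ with $\alpha>\beta$, the top-$k$ eigenspace of a Hermitian $\hat A$ satisfies $\|\sin\Theta\|\le2\|\hat A-A\|/(\alpha-\beta)$.

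**(F4)** [18]. A family of $n$ real quadratic polynomials in $r$ variables has at most $(Cn)^r$ sign patterns.

**(F5)** [19, Lemma 3.1]. The real $n_1\times n_2$ matrices of rank at most $r$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(n_1+n_2+1)r}$.

**Lemma 1** (Prediction residual).

*(a) Let $i$ be a uniform random index, $S=S_i$ and $T=\sqrt S\,(a_i-w(S))$. Then $\mathbb E[T|S]=0$ and $\|T\|_{\psi_2}\le C$.*

*(b) Suppose $\|R\|_{\psi_2}\le C$ and $\mathbb E[R|\mathcal F]=0$. On an $\mathcal F$-measurable event of probability at least $1-2e^{-L}$, we have $\mathbb E[e^{\lambda R}|\mathcal F]\le e^{CL\lambda^2}$ for all real $\lambda$.*

*Proof.* (a) Bayes' formula gives $w(S)=\mathbb E[a_i|S]$. Put $b=1-a_i\le1$, $\Gamma=bS$ and $\chi(S)=\sqrt k\min(1,\sqrt{k/S})$. Then $D=b\sqrt S-\chi(S)$ satisfies

$$|D|\le|\sqrt\Gamma-\sqrt k|+\sqrt k\,\big|\sqrt b-\min(1,\sqrt{bk/\Gamma})\big|\le3|\sqrt\Gamma-\sqrt k|.$$

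Indeed, the second term is at most $\sqrt{k/\Gamma}\,|\sqrt\Gamma-\sqrt k|$, which suffices if $\Gamma\ge k/4$. It is also at most $\sqrt k$, which suffices otherwise. Since $T=\mathbb E[D|S]-D$, (F1) gives the claim.

(b) We have $\mathbb Ee^{R^2/C}\le2$. By Markov's inequality, $\mathbb E[e^{R^2/C}|\mathcal F]\le e^L$ with the stated probability. On that event, Jensen's inequality gives $\mathbb E[e^{R^2/(CL)}|\mathcal F]\le e$. Thus $R$ is conditionally centered with sub-Gaussian norm at most $C\sqrt L$. □

The next lemma uses the permanent method of [10].

**Lemma 2** (Permutation mixtures). *Let $\phi_i$ be the density of $\mathcal{CN}(0,(s+\tau_i)I_k)$, with $s\ge1/2$. Let $\mathbb P$ be the average of $\bigotimes_i\phi_{\sigma(i)}$ over all permutations, and let $\mathbb Q=(n^{-1}\sum_i\phi_i)^{\otimes n}$. Then*

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le C\sqrt k\,L^2.$$

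*Proof.* The first inequality is Jensen's. Expanding the square shows that the second moment is $(n^n/n!)\operatorname{per}A$, where $A_{ij}=\int\phi_i\phi_j/\sum_l\phi_l$. This matrix is positive semidefinite and doubly stochastic, so its eigenvalues $\lambda_j$ lie in $[0,1]$.

Let $g\sim\mathcal{CN}(0,A)$ and $r=n/(n+1)$. Wick's formula and the arithmetic–geometric mean inequality give

$$\frac{n^n}{n!}\operatorname{per}A=\frac{n^n}{n!}\mathbb E\prod_i|g_i|^2\le\frac{\mathbb E\|g\|^{2n}}{n!}\le r^{-n}\mathbb Ee^{r\|g\|^2}=r^{-n}\prod_j\frac1{1-r\lambda_j}\le e\,(n+1)^{\operatorname{tr}A}.$$

The last step uses the convexity of $\lambda\mapsto-\log(1-r\lambda)$.

The derivative in $u$ of the density of $\mathcal{CN}(0,uI_k)$ has $L^1$ norm $\mathbb E|\Gamma-k|/u\le\sqrt k/u$. Integrating over $u\in[s,s+\tau_{\max}]$ gives

$$\operatorname{tr}A\le\int\max_i\phi_i\le1+\sqrt k\log(1+2\tau_{\max}).\qquad\square$$

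**Lemma 3** (Stability). *Let $1/J\le\eta\le c/L$ and $D=\operatorname{diag}(d_1,\dots,d_k)$ with $d_l\in[1-2\eta,1]$. Let $u_i\sim\mathcal{CN}(0,I+\tau_iD)$. There is a nondecreasing $v$ with values in $[0,1]$ such that, with $v_i=v(\|u_i\|^2)$,*

$$\sum_i\tau_iD(I+\tau_iD)^{-1}\mathbb E[v_iu_iu_i^H]\succeq(1-C\eta L)J\,I,\qquad\sum_i\mathbb E[v_i^2u_iu_i^H]\preceq(1+C\eta L)J\,I.$$

*Proof.* Write $|u_{il}|^2=(1+\tau_id_l)\mathcal E_l$ and $\Gamma=\sum_l\mathcal E_l$. By phase symmetry, both matrices are diagonal. Their entries are

$$\sum_i\tau_id_l\,\mathbb E[v_i\mathcal E_l]\qquad\text{and}\qquad\sum_i(1+\tau_id_l)\,\mathbb E[v_i^2\mathcal E_l].\tag{10}$$

Extend $w$ by $w(0)$ on the negative axis and put $w_i(x)=w((1+\tau_i)x)$. Let $\Gamma'\sim\mathrm{Gamma}(k+1,1)$. For bounded $g$ we have $\mathbb E[\mathcal E_lg(\Gamma)]=\mathbb E[\Gamma g(\Gamma)]/k=\mathbb Eg(\Gamma')$. Hence Definition 1 gives

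$$J=\sum_i\tau_i\,\mathbb Ew_i(\Gamma')=\sum_i(1+\tau_i)\,\mathbb Ew_i(\Gamma')^2.\tag{11}$$

*Choice of $v$.* Let $\bar d$ be the mean of the $d_l$, and take $v(s)=w(k+(s-k)/\bar d)$. Direct expansion gives

$$k+\frac{\|u_i\|^2-k}{\bar d}-(1+\tau_i)\Gamma=\sum_l\Big[\frac1{\bar d}-1+\tau_i\Big(\frac{d_l}{\bar d}-1\Big)\Big](\mathcal E_l-1).$$

Each bracket has modulus at most $4\eta(1+\tau_i)$. Put $\Lambda=\sqrt{kL}+L$. By (F1), with $\rho=C\eta\Lambda$,

$$w_i(\Gamma-\rho)\le v_i\le w_i(\Gamma+\rho)\tag{12}$$

outside an event of probability at most $2e^{-L}$. That event contributes at most $Ce^{-L/2}$ to each expectation in (10).

*Effect of the shift.* Let $\gamma$ and $\bar F$ be the density and survival function of $\Gamma'$. Choose $x_0=k+C\Lambda$ with $\bar F(x_0)\le2e^{-L}$, and set $h=1-k/x_0$. Since $\Lambda^2\le2L(k+\Lambda)$, we have $h\le CL/\Lambda$. For $x\ge0$,

$$\gamma(x)=\int_x^\infty(1-k/s)\gamma(s)\,ds\le h\bar F(x)+2e^{-L},$$

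and the bound is trivial for $x<0$. Grönwall's inequality gives $\bar F(x-\rho)\le e^{h\rho}(\bar F(x)+2\rho e^{-L})$, where $h\rho\le C\eta L$ and $\rho\le C\sqrt k$. Integrating over level sets, every nondecreasing $g:\mathbb R\to[0,1]$ satisfies

$$\mathbb Eg(\Gamma'+\rho)\le(1+C\eta L)\,\mathbb Eg(\Gamma')+Ce^{-L/2}.$$

Apply this to $g=w_i(\cdot-\rho)$ and to $g=w_i^2$, and combine with (10)–(12). The additive errors total at most $Cn(1+\tau_{\max})e^{-L/2}\le C\le C\eta LJ$. □

**Lemma 4** (Concentration). *Let $(\alpha_i,\beta_i,v_i)$, $i\le n$, be independent triples. Assume that $v_i\in[0,1]$ and that $\alpha_i,\beta_i$ are centered circular Gaussian vectors of $\mathbb C^k$ with covariances at most $\lambda I$. If $\sum_i\mathbb E[v_i^2\beta_i\beta_i^H]\preceq sI$ and $s\ge k\lambda L^2$, then with probability at least $1-Cne^{-L}$,*

$$\Big\|\sum_i\big(v_i\alpha_i\beta_i^H-\mathbb E[v_i\alpha_i\beta_i^H]\big)\Big\|\le C\sqrt{k\lambda L^2s}.$$

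*Proof.* Let $Z_i$ be the $i$-th term, set to zero unless $\|\alpha_i\|^2,\|\beta_i\|^2\le b=Ck\lambda L$. By (F1), this alters the sum with probability at most $2ne^{-L}$, and it alters the mean by at most $Cnk\lambda e^{-L/2}\le Ck\lambda$.

We have $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^HZ_i\preceq bsI$. For a unit vector $e$, splitting according to whether $|e^H\alpha_i|^2\le\lambda L$ gives

$$\sum_ie^H\mathbb E[Z_iZ_i^H]e\le\sum_i\mathbb E\big[v_i^2\|\beta_i\|^2|e^H\alpha_i|^2\big]\le\lambda Lks+Cnk\lambda^2e^{-L/2}\le Cbs.$$

Now apply (F2). □

**Lemma 5** (Monotone weights). *Let $s_1,\dots,s_n\ge0$, and let $Z_1,\dots,Z_n$ lie in a normed space. Suppose that $\|\sum_{s_i\ge t}Z_i\|^2\le\kappa^2\sum_{s_i\ge t}s_i$ for all $t$. Then every nondecreasing $v\ge0$ satisfies*

$$\Big\|\sum_iv(s_i)Z_i\Big\|^2\le\kappa^2(1+\log n)\sum_iv(s_i)^2s_i.$$

*Proof.* Sort the $s_i$ increasingly. Put $v_i=v(s_i)$, $v_0=0$ and $\mu_j=\sum_{i\ge j}s_i$, so that $\mu_j\ge(n-j+1)s_j$. If $v_j>v_{j-1}$, then $\{i\ge j\}=\{i:s_i\ge s_j\}$. Summation by parts therefore bounds the norm by

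$$\kappa\sum_j(v_j-v_{j-1})\sqrt{\mu_j}=\kappa\sum_jv_j(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})\le\kappa\sum_j\frac{v_j\sqrt{s_j}}{\sqrt{n-j+1}}.$$

The Cauchy–Schwarz inequality concludes. □

### B. Proof of Proposition 1

The value $w(s)$ is the mean of the $a_i$ under weights proportional to $(1-a_i)^ke^{a_is}$. Its derivative is the corresponding variance, so $w$ is nondecreasing.

The objective in (4) equals $nc_\tau-k^{-1}\sum_i\mathbb E[S_i(a_i-v(S_i))^2]$. Pointwise optimization in $s$ gives $v=w$, with value $J$. Thus $J\le nc_\tau$. Equality means that $w=a_i$ almost everywhere for every $i$, that is, all textures are equal.

The constant $v=\bar\tau/(1+\bar\tau)$ gives $J\ge J^0_\tau$. For $v(s)=1-(k-1)/s$, the Gamma moments give $\mathbb E[S_i(a_i-v(S_i))^2]=1/(1+\tau_i)$. This proves the last inequality of (5). □

### C. Proof of Proposition 2

Draw $U$ and $\sigma$ uniformly and independently. By conditioning on its randomization, we may assume that the estimator is deterministic. Let $\hat P$ be its projector. Put $y_i=U^Hx_i$, $S_i=\|y_i\|^2$, $Y=(y_i)_i$ and

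$$\hat a_i=\mathbb E[a_{\sigma(i)}|Y],\qquad\mathcal I=\frac1k\sum_i\mathbb E[S_i\hat a_i^2].$$

*Step 1: the Bayes risk is at least $kq/(\mathcal I+2p)$.* As a function of $P$, the likelihood is

$$\mathcal L(P)\propto\sum_\sigma\exp\sum_ia_{\sigma(i)}x_i^HPx_i.$$

Represent tangent vectors as $U_\perp H$, with $H\in\mathbb C^{q\times k}$ and norm $\|H\|_F$. Then $\nabla\log\mathcal L=2\sum_i\hat a_i(U_\perp^Hx_i)y_i^H$. The $U_\perp^Hx_i$ are independent standard Gaussian vectors, independent of $Y$. Hence $\mathbb E\|\nabla\log\mathcal L\|_F^2=4kq\,\mathcal I$.

Let $F(P)=k-\operatorname{tr}P\hat P=\|\sin\Theta\|_F^2\le d^2$. Then $\|\nabla F\|_F^2=4\|U_\perp^H\hat PU\|_F^2\le4F$. Along the geodesic with direction $H$,

$$\ddot P=2(U_\perp HH^HU_\perp^H-UH^HHU^H).$$

Summing over a real orthonormal basis gives $\Delta P=4(kI-pP)$, and so $\Delta F=4(kq-pF)$.

The Grassmann manifold is compact without boundary. Green's formula, applied for each fixed data set, yields $\mathbb E\Delta F=-\mathbb E\langle\nabla F,\nabla\log\mathcal L\rangle$. With $r=\mathbb EF$, the Cauchy–Schwarz inequality gives $(kq-pr)^2\le kq\,\mathcal I\,r$. Dropping $p^2r^2$ gives $r\ge kq/(\mathcal I+2p)$.

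*Step 2: bounding $\mathcal I$.* Jensen's inequality gives $\mathcal I\le nc_\tau$. Since $w(S_i)=\mathbb E[\hat a_i|y_i]$,

$$k(\mathcal I-J)=\sum_i\mathbb E\big[S_i(\hat a_i-w(S_i))^2\big].$$

Write $y_i=t_i+n_i$. Given $\sigma$, these vectors are independent, with $t_i\sim\mathcal{CN}(0,(\tau_{\sigma(i)}+\frac12)I)$ and $n_i\sim\mathcal{CN}(0,\frac12I)$. Define the following function of $(t_i,y_i)$:

$$R_i=\sqrt{S_i}\,(1-w(S_i))-2\langle y_i,n_i\rangle/\sqrt{S_i}.$$

Given $(\sigma,Y)$, it is Gaussian with mean $\sqrt{S_i}(a_{\sigma(i)}-w(S_i))$ and variance at most $1$. With Lemma 1(a), this gives

$$\|R_i\|_{\psi_2}\le C,\qquad\mathbb E[R_i|y_i]=0,\qquad k(\mathcal I-J)=\sum_i\mathbb E\big(\mathbb E[R_i|Y]\big)^2.$$

Let $D_i=\mathrm{KL}(\mathbb P_{t_i|Y}\|\mathbb P_{t_i|y_i})$. On the event of Lemma 1(b), with $\mathcal F$ generated by $y_i$, the Donsker–Varadhan inequality gives $\lambda\mathbb E[R_i|Y]\le D_i+CL\lambda^2$ for all $\lambda$. Hence $(\mathbb E[R_i|Y])^2\le CLD_i$ there. The complementary events contribute at most $Cne^{-L/2}\le C$ in total.

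Let $\mathbb Q$ be the product of the marginal laws of the pairs $(t_i,y_i)$, and let $\mathbf t=(t_i)_i$. Relative entropy with respect to a product measure is superadditive. With the chain rule, this gives

$$\sum_i\mathbb ED_i\le\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf t|Y}\|\mathbb Q_{\mathbf t|Y})\le\mathrm{KL}(\mathbb P_{\mathbf t,Y}\|\mathbb Q_{\mathbf t,Y})=\mathrm{KL}(\mathbb P_{\mathbf t}\|\mathbb Q_{\mathbf t})\le C\sqrt kL^2.$$

The equality holds because $Y$ has the same law given $\mathbf t$ under both measures. The last bound is Lemma 2. Therefore $\mathcal I\le J+CL^3$. □

### D. Proof of Proposition 3

Condition on $O$ and work in $\mathbb C^{2p}$. We first show that

$$\operatorname{tr}\big((I-\hat\Pi)P\big)\le k/8\quad\text{with probability at least }1-Cne^{-L}.\tag{13}$$

*Step 1: an oracle element of $\mathcal C$.* Let $w^+$ and $J^+$ correspond to the textures $\tau/(1+\eta)$. Lemma 3 with $D=I/(1+\eta)$, together with (4), gives $J^+\ge(1-C\eta L)J\ge J/2$ for small $c_0$.

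Let $M\in\mathcal C$ have columns $w^+(\|Px_i^+\|^2)Px_i^+$. By isotropy, $\mathbb EMM^H=J^+P$. Apply Lemma 4 with $\alpha_i=\beta_i=U^Hx_i^+$, weights $(w^+)^2$, $\lambda=1+\tau_{\max}$ and $s=J^+$. With probability at least $1-Cne^{-L}$,

$$\tfrac12J^+P\preceq MM^H\preceq\tfrac32J^+P.\tag{14}$$

*Step 2: uniform control of $Z=X^--M$.* Let $\mathcal S$ be the family of sets $\{i:\|\Pi x_i^+\|^2\ge t\}$, over all $t$ and all rank-$k$ projectors $\Pi$. By (F4), $\log|\mathcal S|\le CkpL$. Let $X_{\mathcal A}^+$ be $X^+$ with the columns outside $\mathcal A$ set to zero. With the convention $0/0=0$, define

$$\kappa=\sup_{\Pi,\ \mathcal A\in\mathcal S}\frac{|\langle Z,\Pi X_{\mathcal A}^+\rangle|}{\|\Pi X_{\mathcal A}^+\|_F}.$$

Suppose first that the textures are drawn independently and uniformly from the entries of $\tau$, with $w^+$ unchanged. Given its texture and $x_i^+$, column $i$ of $Z$ is Gaussian with covariance at most $(1+1/\eta)I\preceq CLI$. Its mean is $T_i\,Px_i^+/\|Px_i^+\|$, where $T_i$ is the residual of Lemma 1(a) for the textures $\tau/(1+\eta)$.

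Let $\Omega$ be the intersection over $i$ of the events that Lemma 1(b) provides for $T_i$ given $\|Px_i^+\|^2$. The columns of $Z$ are independent given $X^+$, so on $\Omega$,

$$\mathbb E[e^{\langle Z,A\rangle}|X^+]\le e^{CL\|A\|_F^2}\quad\text{for all }A.$$

Fix $X^+$ and $\mathcal A$. In an orthonormal basis of the row space of $X_{\mathcal A}^+$, the matrices $\Pi X_{\mathcal A}^+$ have size at most $2p\times2p$ and rank at most $k$. Stacking real and imaginary parts gives real matrices of rank at most $2k$. By (F5), the set of all unit-norm real matrices of this size and of rank at most $2k$ has a $1/4$-net of size $e^{Ckp}$. The difference of two elements splits into two orthogonal matrices of rank at most $2k$. So the supremum of a linear form over this set is at most twice its maximum over the net. A union bound over the nets and over $\mathcal S$ shows that

$$\Omega\cap\{\kappa^2>CL(kpL+t)\}$$

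has probability at most $e^{-t}$.

This event is invariant under permutations of the samples. Its probability for the fixed vector $\tau$ therefore equals its probability for a uniformly permuted $\tau$. The textures affect only the $U^Hx_i$, so Lemma 2 and the Cauchy–Schwarz inequality bound that probability by $\exp((C\sqrt kL^2-t)/2)$. Take $t$ to be a large multiple of $\sqrt kL^2$.

The union bound for the complement of $\Omega$ involves only the average marginal law, so it is $2ne^{-L}$ in both models. Thus, for fixed $\tau$, we have $\kappa^2\le CkpL^3$ with probability at least $1-Cne^{-L}$. Lemma 5 then gives

$$|\langle Z,A\rangle|\le\omega\|A\|_F\quad\text{for all }A\in\mathcal C,\qquad\omega=C\sqrt{kp}\,L^2.$$

*Step 3: proof of (13).* Since $\hat\Pi\hat A=\hat A$ and $M\in\mathcal C$,

$$\|\hat\Pi M\|_F\ge\langle M,\hat A\rangle\ge\langle X^-,\hat A\rangle-\omega\ge\frac{\langle X^-,M\rangle}{\|M\|_F}-1-\omega\ge\|M\|_F-2\omega-1.$$

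Hence $\|(I-\hat\Pi)M\|_F^2\le2(2\omega+1)\|M\|_F$. By (14),

$$\operatorname{tr}\big((I-\hat\Pi)P\big)\le Ck\sqrt{pL^4/J^+}\le k/8.$$

For the PCA variant, $\sum_ix_ix_i^H$ has mean $nI+n\bar\tau P$. Truncate at $\|x_i\|^2\le b=CL(p+k\tau_{\max})$, as in Lemma 4. By (F2), with probability at least $1-Cne^{-L}$ the deviation is at most $C(\sqrt{bLn(1+\bar\tau)}+bL)$. The hypothesis on $J^0_\tau$ and the bound $n\bar\tau\ge J^0_\tau$ make this at most $n\bar\tau/8$. Now (F3) gives (13).

*Step 4: symmetry.* Since $J^0_\tau\le J\le n\tau_{\max}$, the hypothesis forces $n$ to exceed a large constant. So the failure probability in (13) is at most $1/8$, and $r=\mathbb E\operatorname{tr}((I-\hat\Pi)P)\le k/4$.

Because $O$ is Haar distributed, the law of $O^H\hat\Pi O$ is invariant under conjugation by every unitary matrix that preserves the signal subspace. Its mean is therefore scalar on that subspace and on its complement. The two scalars are $\alpha=1-r/k\ge3/4$ and $\beta=r/(2p-k)\le1/4$. Taking the upper left block concludes. □

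### E. Proof of Proposition 4

The output does not depend on the basis of the pilot, so assume $V^HPV=\operatorname{diag}(\cos^2\theta_l)$. Let $D=V^HPV/(1+\eta)$. Its diagonal entries lie in $[1-2\eta,1]$, and

$$y_i^+\sim\mathcal{CN}(0,I+\tau_iD),\qquad\mathbb E[y_i^-|y_i^+]=\tau_iD(I+\tau_iD)^{-1}y_i^+.$$

*Step 1: value of the convex program.* Take the weights $v_i$ of Lemma 3. Apply Lemma 4 to $G(v)$ and to $\sum_iv_i^2y_i^+(y_i^+)^H$, with $s=2J$ and $\lambda=\tau_{\max}+1/\eta$. The hypothesis gives $k\lambda L^2\le\delta^2J$. Hence, with probability at least $1-Cne^{-L}$,

$$G(v)+G(v)^H\succeq2(1-C\delta)J\,I,\qquad Q(v)\le(1+C\delta)kJ.$$

The vector $v/((1-C\delta)J)$ is then feasible, so

$$Q(\hat v)\le(1+C\delta)\,k/J,\qquad\|G(\hat v)^{-1}\|\le1.\tag{15}$$

*Step 2: an exact error formula.* The true subspace is the span of $V+V_\perp B$, where $B=V_\perp^HU(V^HU)^{-1}$. We have $\|B\|_F^2\le q\|\tan\Theta\|^2\le2q\delta^2/L^3$.

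Since $V_\perp^H\xi_i=BV^H\xi_i$,

$$z_i=By_i^--BV^He_i+\tilde\nu_i,\qquad\tilde\nu_i=V_\perp^H\nu_i/\sqrt{1+\eta}.$$

It follows that

$$\hat B-B=(E_1-E_2)\,G(\hat v)^{-1},\qquad E_1=\sum_i\hat v_i\tilde\nu_i(y_i^+)^H,\qquad E_2=\sum_i\hat v_iBV^He_i(y_i^+)^H.$$

Let $\mathcal G$ be generated by all the $\xi_i$, $V^H\nu_i$ and $V^HN_i$. The $y_i^\pm$, $\hat v$ and $E_2$ are $\mathcal G$-measurable, and the $\tilde\nu_i$ are independent of $\mathcal G$. Thus $\mathbb E[E_1|\mathcal G]=0$ and $\mathbb E[\|E_1\|_F^2|\mathcal G]\le qQ(\hat v)$.

Next condition on the $y_i^+$. For each of the at most $n$ nonempty upper level sets $\mathcal A$ of $\|y_i^+\|$, the matrix $\sum_{i\in\mathcal A}BV^He_i(y_i^+)^H$ is centered Gaussian. Its second moment is $\eta^{-1}\|B\|_F^2\sum_{i\in\mathcal A}\|y_i^+\|^2$. By (F1) and Lemma 5, with probability at least $1-ne^{-L}$,

$$\|E_2\|_F^2\le CL^2\eta^{-1}\|B\|_F^2\,Q(\hat v)\le C\delta q\,Q(\hat v).\tag{16}$$

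Lemma 5 covers all monotone weights at once, so the dependence of $\hat v$ on the $e_i$ is harmless. On the $\mathcal G$-measurable event where (15) and (16) hold,

$$\mathbb E[\|\hat B-B\|_F^2|\mathcal G]\le(1+C\delta)\,kq/J.$$

*Step 3: geodesic distance.* Along a path $B(t)$, the span of $V+V_\perp B$ has the orthonormal basis $(V+V_\perp B)(I+B^HB)^{-1/2}$. Its speed is the norm of the component of $V_\perp\dot B(I+B^HB)^{-1/2}$ orthogonal to that span, which is at most $\|\dot B\|_F$. Hence $d(\hat U,U)\le\|\hat B-B\|_F$.

On the exceptional event, use $d^2\le\pi^2k/4$. The hypothesis and $J\le n\tau_{\max}$ give $1/\delta\le n$. By (3),

$$kne^{-L}\le\delta kq/J,\tag{17}$$

so this event adds at most $C\delta kq/J$ to the risk. □

### F. Proof of Theorem 1

The first inequality of (9) follows from (6) and (8). The second holds by definition. Since $J$ is symmetric in the textures, it remains to bound the risk at a fixed $(U,\tau)$.

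*Step 1: information in a random block.* Let $\mathcal A$ contain each index independently with probability $\rho$. Put

$$\varphi_i=k^{-1}\mathbb E\big[S_i(2a_iw(S_i)-w(S_i)^2)\big].$$

By (4), $\sum_i\varphi_i=J$ and $J_{\tau_{\mathcal A}}\ge\sum_{i\in\mathcal A}\varphi_i$. We have $|\varphi_i|\le2\mathbb E[S_iw(S_i)]/k\le2(1+\tau_{\max})$, and the Cauchy–Schwarz inequality gives $\sum_i\varphi_i^2\le4(1+\tau_{\max})J$. By (F2), with probability at least $1-e^{-L}$,

$$J_{\tau_{\mathcal A}}\ge\rho J-C\sqrt{\rho J(1+\tau_{\max})L}-C(1+\tau_{\max})L.$$

Choose the constant in (8) large relative to $C_1$. Then $K\le n$. With probability at least $1-Cne^{-L}$, blocks $1,\dots,K$ all satisfy the hypothesis of Proposition 3, and block $0$ has information at least $(1-2\delta)J$.

For the PCA variant, take $\rho=\delta/K$. Then $\rho n\bar\tau\ge\rho J^0_\tau\ge CL\tau_{\max}$, and hence also $\rho n\ge CL$. By (F2), $\sum_{i\in\mathcal A}\tau_i\ge\rho n\bar\tau/2$ and $|\mathcal A|\le2\rho n$ with probability at least $1-2e^{-L}$. This gives $J^0_{\tau_{\mathcal A}}\ge\rho J^0_\tau/8$, so Proposition 3 applies again.

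*Step 2: the pilot.* Condition on such an assignment. The outputs $W_1,\dots,W_K$ are independent. Their average $\bar W$ has mean $\alpha P+\beta(I-P)$ with $\alpha-\beta\ge1/2$. By (F2), $\|\bar W-\mathbb E\bar W\|\le C\sqrt{L/K}$ with probability at least $1-e^{-L}$. For large $C_1$, (F3) gives

$$\|\sin\Theta(V,U)\|^2\le CL/K\le\delta^2/L^3.$$

*Step 3: the correction.* Given the assignment, $V$ is independent of block $0$. Proposition 4 bounds the conditional risk by $(1+C\delta)kq/((1-2\delta)J)$. By (17), the exceptional events add at most $C\delta kq/J$. This proves (9). □
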